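# A SHORT PROOF OF YATRACOS' THEOREM ON UNIFORMLY CONSISTENT ESTIMATES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $\mathscr M$ be a family of probability measures dominated by a finite measure $\mu$. For $L_1$-separable $\mathscr M$, Yatracos proved that three conditions are equivalent: uniform continuity of the identity from the Le Cam–Schwartz uniform structure to the $L_1$ distance; $L_1$-total boundedness; and existence of a uniformly consistent estimator together with uniform absolute continuity with respect to $\mu$. We prove the equivalence by a cycle of three short arguments: a finite subcover, Chebyshev's inequality, and a count of disjoint events. No vector-valued integration is needed, and separability is not used. Finiteness of $\mu$ is implicit in the original proof, and we show that it is necessary.

## 1. Introduction, notation and definitions

Let $\mathscr M$ be a nonempty family of probability measures on $(\mathscr X,\mathscr A)$, and write $P^n$ for the law on $(\mathscr X^n,\mathscr A^n)$ of $n$ independent observations from $P$. For a bounded real function $\nu$ on $\mathscr A$ put
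$$\|\nu\|=2\sup_{A\in\mathscr A}|\nu(A)|,$$
so that $\|P-Q\|$ is the $L_1$ distance. The uniform structure $U$ of Le Cam and Schwartz [**1960**] is given by the vicinities
$$\Big\{(P,Q):\ \max_{1\le i\le k}|P^m(A_i)-Q^m(A_i)|<\delta\Big\},\qquad m,k\ge1,\quad A_i\in\mathscr A^m,\quad \delta>0.$$
They form a base of $U$, since $P^m(A)=P^{m+1}(A\times\mathscr X)$. The parameter $\phi^*(P)$ of Yatracos [**1985**] is metrized by the $L_1$ distance between the measures. We may therefore take $\phi^*$ to be the identity map $(\mathscr M,U)\to(\mathscr M,\|\cdot\|)$.

DEFINITION. An *estimator* is a map $T_n:\mathscr X^n\to\mathscr M$ such that $\|T_n-P\|$ is measurable for each $P\in\mathscr M$. It is *simple* if it takes finitely many values, each on a measurable set. A sequence of estimators is *uniformly consistent* if, for every $\varepsilon>0$,
$$\sup_{P\in\mathscr M}P^n\big[\|T_n-P\|>\varepsilon\big]\to0\qquad(n\to\infty).$$

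REMARK. The estimators we construct are simple, so the results are unchanged if Borel or strong measurability is required.

For a measure $\mu$ dominating $\mathscr M$, consider the following conditions.

(A) $\phi^*$ is uniformly continuous.

(B) $\mathscr M$ is $L_1$-totally bounded: for each $\varepsilon>0$, finitely many balls of radius $\varepsilon$ with centers in $\mathscr M$ cover it.

(C) (a) There is a uniformly consistent sequence of estimators, and (b) for each $\varepsilon>0$ there is $\eta>0$ such that $\mu(A)<\eta$ implies $\sup_{P\in\mathscr M}P(A)<\varepsilon$.

Yatracos [**1985**, Theorem 2] proved their equivalence for separable $\mathscr M$, with $\mu$ tacitly finite (see §2). His proof has four implications. The two that start from (B) use the sets on which one density of a finite net exceeds another. The implication (A) ⇒ (B) quotes the precompactness of $U$. The hardest, (C) ⇒ (A), takes the Bochner expectation of the estimator, approximates the estimator by a countably valued map, and truncates that map by almost uniform convergence. It also needs (b) for the product measures $P^n$, which is used there without proof. We know of no other published proof of the full equivalence.

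We prove (B) ⇒ (A) ⇒ (C) ⇒ (B). The main saving is in the last implication, where the estimator is neither integrated nor approximated. For a fixed $n$, the event that $T_n$ falls near $P$ has $\mu^n$-measure bounded below, uniformly in $P$. Distant measures give disjoint events, so there is room for only finitely many of them. In the other direction, an open cover replaces the comparison of densities, and one finite subset of $\mathscr M$ gives both parts of (C).

The devices themselves are known. Counting disjoint events of success against a reference measure is the method of strong converses in coding theory; Venkataramanan and Johnson [**2017**] apply it to minimax estimation. It is also the packing argument of Hardt and Talwar [**2010**], which Bun, Kamath, Steinke and Wu [**2019**, Lemma 5.1] use for private estimation in total variation. Benedek and Itai [**1991**] derive finite covers from learnability by a related count. Lemma 2 is a form of the classical fact that a compact topology agrees with every coarser Hausdorff topology, a fact used for uniformly consistent tests by Ermakov [**2017**, **2023**]. Lemma 3 combines the reduction to finitely many expectations, due to Le Cam and Schwartz, with the minimum distance method of Wolfowitz [**1957**], which Yatracos also uses. Our contribution is to obtain the whole theorem from these devices alone. No result of the papers just cited is assumed below.

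## 2. A note on the dominating measure

In Yatracos [**1985**, Lemma 5], $\mu$ is a dominating measure supplied by separability. The standard one is the probability measure $\sum_j2^{-j}P_j$, with $(P_j)$ dense in $\mathscr M$. His Theorem 2 says only "a dominating measure", but the appeal to almost uniform convergence requires a finite one. The next lemma shows that the theorem has to be read in this way. It is not needed for §3.

LEMMA 1. *Every infinite σ-finite measure $\mu$ dominates a countable family that satisfies* (C) *but not* (B).

PROOF. Partition $\mathscr X$ into a sequence of sets of finite measure, and merge consecutive ones to obtain a partition $S_1,S_2,\dots$ with $1\le\mu(S_j)<\infty$. Let $P_j(A)=\mu(A\cap S_j)/\mu(S_j)$. Then $P_j\le\mu$, which gives (b). The estimator equal to $P_j$ when the first observation lies in $S_j$ is almost surely exact, which gives (a). But $\|P_i-P_j\|=2$ for $i\ne j$. Q.E.D.

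## 3. The main result

Each step of the cycle is one lemma.

LEMMA 2. (B) *implies* (A).

PROOF. The bounded real functions on $\mathscr A$ form a Banach space under $\|\cdot\|$. By (B), the set $D=\{P-Q:P,Q\in\mathscr M\}$ is totally bounded in this space, so its closure is compact. Given $\varepsilon>0$, the open sets
$$\{\nu:\|\nu\|<3\varepsilon\}\qquad\text{and}\qquad\{\nu:|\nu(A)|>\varepsilon\},\quad A\in\mathscr A,$$
cover the whole space. Hence $D$ is covered by the first of them and finitely many others, indexed by $A_1,\dots,A_k$. Thus $\max_i|P(A_i)-Q(A_i)|<\varepsilon$ implies $\|P-Q\|<3\varepsilon$ for $P,Q\in\mathscr M$. Q.E.D.

LEMMA 3. (A) *implies* (B), *and it implies* (C) *for every dominating measure $\mu$.*

PROOF. Fix $\varepsilon>0$, and let $|\cdot|$ denote the maximum norm. By (A) there are $\delta>0$, $m\ge1$ and $A_1,\dots,A_k\in\mathscr A^m$ such that the vectors $v(P)=(P^m(A_i))_{i\le k}$ satisfy
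$$|v(P)-v(Q)|<3\delta\ \Longrightarrow\ \|P-Q\|<\varepsilon\qquad(P,Q\in\mathscr M).\tag{1}$$
Since $v(\mathscr M)\subset[0,1]^k$, there are $P_1,\dots,P_l\in\mathscr M$ such that every $v(P)$ is at distance less than $\delta$ from some $v(P_j)$. For that $j$ we have $\|P-P_j\|<\varepsilon$, which proves (B).

By absolute continuity of the finitely many $P_j$, there is $\eta>0$ such that $\mu(A)<\eta$ implies $\max_jP_j(A)<\varepsilon$. It then implies $P(A)<2\varepsilon$ for all $P\in\mathscr M$, which proves (b).

For (a), form $s=\lfloor n/m\rfloor$ disjoint blocks of length $m$ from $n\ge m$ observations. Let $V$ be the vector of relative frequencies of $A_1,\dots,A_k$ among these blocks. By Chebyshev's inequality,
$$P^n\big[|V-v(P)|\ge\delta\big]\le\frac{k}{4s\delta^2}.$$
Let $T$ be the first $P_j$ that minimizes $|v(P_j)-V|$. This is a simple estimator. When $|V-v(P)|<\delta$, the minimum is less than $2\delta$, so $|v(T)-v(P)|<3\delta$, and (1) gives $\|T-P\|<\varepsilon$. As $\|T-P\|\le2$ always,
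$$\sup_{P\in\mathscr M}E_{P^n}\|T-P\|\le\varepsilon+\frac{k}{2s\delta^2}.\tag{2}$$

Let $r_n$ be the infimum of the left side of (2) over all simple estimators $T$ on $\mathscr X^n$. Then $\limsup r_n\le\varepsilon$ for every $\varepsilon>0$, so $r_n\to0$. Choose $T_n$ attaining $r_n$ to within $1/n$. By Markov's inequality, $(T_n)$ is uniformly consistent. Q.E.D.

LEMMA 4. *If the dominating measure $\mu$ is finite, then* (C) *implies* (B).

PROOF. Rescale $\mu$ to be a probability measure, and fix $\varepsilon>0$. By (a), choose $n$ such that the events $G_P=\{\|T_n-P\|\le\varepsilon\}$ satisfy $P^n(G_P)\ge1/2$ for all $P\in\mathscr M$. By (b), choose $K>0$ such that $\mu(A)\le1/K$ implies $P(A)\le1/(4n)$ for all $P\in\mathscr M$.

Let $S_P=\{dP/d\mu\le K\}$. Its complement has $\mu$-measure at most $1/K$ by Markov's inequality, and hence $P$-measure at most $1/(4n)$. So the Cartesian power $S_P^n$ has $P^n$-measure at least $3/4$. On $S_P^n$ the density of $P^n$ with respect to $\mu^n$ is at most $K^n$. Therefore
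$$\tfrac14\le P^n(G_P\cap S_P^n)\le K^n\mu^n(G_P)\qquad(P\in\mathscr M).\tag{3}$$

If $P_1,\dots,P_N\in\mathscr M$ have mutual distances greater than $2\varepsilon$, the events $G_{P_j}$ are disjoint, and summing (3) gives $N\le4K^n$. Take such a collection with $N$ as large as possible. Every $P\in\mathscr M$ is then within $2\varepsilon$ of one of its members. Q.E.D.

Lemmas 2, 3 and 4 together give the theorem.

THEOREM. *Let $\mathscr M$ be a family of probability measures dominated by a finite measure $\mu$. (Such a $\mu$ exists whenever $\mathscr M$ is $L_1$-separable.) Then these conditions are equivalent:*

(A) *The map $\phi^*:(\mathscr M,U)\to(\mathscr M,\|\cdot\|)$ is uniformly continuous.*

(B) *The family $\mathscr M$ is totally bounded in $L_1$.*

(C) (a) *Some sequence of $\mathscr M$-valued estimators is uniformly consistent, and* (b) *$\mathscr M$ is uniformly absolutely continuous with respect to $\mu$.*

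*For a dominating measure that is not finite,* (A) ⇔ (B) ⇒ (C) *still holds.*

REMARK. For each $\varepsilon$, the proof of Lemma 4 uses a single sample size and a probability of success of only $1/2$. It does not use that the values of $T_n$ lie in $\mathscr M$, so the theorem also holds if arbitrary probability measures are allowed as estimates. Condition (b) cannot be dropped, even for finite $\mu$. The point masses on the positive integers are dominated by $\mu(\{j\})=2^{-j}$ and are identified by one observation, but their mutual distances all equal $2$.
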